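# Choosing the Ranks of a Partial Collective Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial collective matrix factorization (pCMF) writes each of $m$ matrices as a shared part of rank $c$ plus a private part of rank $k_t$. For two matrices, Lan, Li, Deng and Huan chose these ranks from the intersection of the column spaces. We ask what can be computed for more matrices, where their rule fails.

Over any fixed finite field we give three answers. First, the *best* ranks under a PAC bound, or under any separable concave cost, can be found in polynomial time for any number of matrices. Second, whether *prescribed* ranks are attainable can be decided in polynomial time for four matrices, and is NP-complete for five. Third, suppose the matrices contain, on average, a fraction $x$ of some small factor. Distinguishing this from the case where every small factor reaches less than $y<x$ takes polynomial time if $my(1-x)<1$, and is NP-hard under randomized reductions if $my(1-x)>1$.

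## Introduction

Collective matrix factorization (CMF) (Singh and Gordon 2008) explains several matrices with one factor. Building on (Klami, Bouchard, and Tripathi 2014), Lan et al. (2016) studied the partial model

$$X_t=\bar D P_t+\tilde D_tQ_t,\qquad t=1,\dots,m, \tag{1}$$

where the shared factor $\bar D$ has $c$ columns and the private factor $\tilde D_t$ has $k_t$ columns. They proposed

$$c=\sum_t \operatorname{rank}(X_t)-\operatorname{rank}([X_1,\dots,X_m]),\qquad k_t=\operatorname{rank}(X_t)-c, \tag{2}$$

and derived this for $m=2$, where $c$ is the dimension of the intersection of the column spaces.

For three matrices, the ranks (2) need not be attainable. Work on joint and individual variation (Lock et al. 2013; Feng et al. 2018) keeps the intersection as the shared space. However, sharing can pay even when all pairwise intersections are zero, as Example 13 shows. This raises our question: given $m$ matrices, which choices of ranks can be found or verified efficiently?

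The closest earlier results concern configurations of subspaces. A criterion in (Kerkmann and Reineke 2014) describes the attainable dimensions for Dynkin quivers, which covers three matrices. The solution varieties are known to be arbitrarily complicated for wild quivers, which include five subspaces (Reineke 2013; Ringel 2018). Linear functions of the dimensions can be optimized through noncommutative rank (Ivanyos, Qiao, and Subrahmanyam 2018; Iwamasa, Oki, and Soma 2024). In (Hardt and Moitra 2013), a threshold is found for an unbounded number of rank-one matrices, with hardness conditional on the small-set expansion hypothesis.

In this paper we pass from linear to concave costs, and from three matrices to four. For every fixed $m$, we then determine when a nearly common factor can be detected, apart from one boundary curve. The lower bound assumes only NP $\ne$ RP. To our knowledge these results are new, although exact hardness for five matrices rests on a standard embedding.

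The main technical step is in the lower bound. We construct a configuration of subspaces, of size polynomial in $1/\eta$, into which *every* sufficiently overlapping configuration has few homomorphisms: their dimension is at most an $\eta$-fraction of that of all linear maps. This permits a union bound over all candidate shared factors.

The next two sections give the notation and the results. They are followed by the proofs, an example and the conclusion.

## Preliminaries

As in (Lan et al. 2016), we work over a fixed finite field $\mathbb F=\mathbb F_d$. The matrices $X_t\in\mathbb F^{n\times p_t}$ are given in full. Write $V_t$ for the column space of $X_t$, and put

$$r_t=\dim V_t,\qquad V_+=\sum_tV_t,\qquad r_+=\dim V_+,\qquad p_+=\sum_tp_t.$$

We use the estimate $\binom nk_d\le 4d^{k(n-k)}$ for the number of $k$-dimensional subspaces of $\mathbb F^n$.

**Definition 1.** *Ranks $(c,k_1,\dots,k_m)$ with $0\le c\le r_+$ and $0\le k_t\le r_t$ are* admissible *if (1) holds with factors of full column rank. The column space of $\bar D$ is the* shared space.

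The number of vectors that must be added to a subspace $C$ to cover $V_t$ is $k_t(C):=r_t-\dim(C\cap V_t)$. This gives the following.

**Fact 2.** *A $c$-dimensional subspace $C$ is the shared space of a factorization with ranks $(c,k_1,\dots,k_m)$ exactly when $k_t(C)\le k_t$ for all $t$.*

### Notions related to the choice of ranks

A *concave cost* is a function $\Phi=\phi_0(c)+\sum_t\phi_t(k_t)$ in which each $\phi_t$ is integer-valued, nondecreasing and concave, with $\phi_t(0)=0$. Our main example is

$$\Phi_{\rm pac}=c(n+p_+-c)+\sum_tk_t(n+p_t-k_t). \tag{3}$$

**Fact 3.** *Fix the ranks, and let $\upsilon$ be a uniformly random set of entries of a given size. With probability at least $1-\delta$, every tuple of the form (1) that agrees with the data on $\upsilon$ is wrong on at most a fraction*

$$\big(\Phi_{\rm pac}\log d+(m+1)\log4+\log(1/\delta)\big)/|\upsilon|$$

*of all entries.*

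Indeed, there are at most $4^{m+1}d^{\Phi_{\rm pac}}$ such tuples, and one with error $\epsilon$ survives with probability at most $e^{-\epsilon|\upsilon|}$.

Cost (3) charges for loadings. The bound in (Lan et al. 2016) counts only factors and gives the shared factor the smallest weight. For $r_+\le n/2$, such a cost is minimized by plain CMF, since $r_+\le c+\sum_tk_t$ and $\log\binom nk_d$ is increasing and concave in that range. Formula (2) arises from the additional requirement $c+k_t=r_t$.

### Notions related to subspaces

A *system* $S=(S_0;S_1,\dots,S_m)$ is a vector space $S_0$ with $m$ subspaces, and $\dim S:=\dim S_0$. The data form the system $(\mathbb F^n;V_1,\dots,V_m)$. A *homomorphism* $S\to S'$ is a linear map sending each $S_t$ into $S'_t$. Homomorphisms are the solutions of a linear system, and $\hom(S,S')$ denotes the dimension of this solution space.

For a subspace $K\subseteq S_0$, put

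$$\sigma(K)=\frac1m\sum_t\dim(K\cap S_t).$$

The *overlap* of $K\neq0$ is $\sigma(K)/\dim K$. We regard $K$ and $S_0/K$ as systems by taking intersections and images. Then $\sigma(C/K)=\sigma(C)-\sigma(K)$ whenever $C\supseteq K$.

For the data, let $\omega(c)$ be the largest overlap of a nonzero subspace of dimension at most $c$. By Fact 2, overlap is the average private rank saved per shared column. Overlap one means that the subspace lies in every $V_t$.

For $y>0$, a nonzero system is *$y$-dense* if all its nonzero quotients, including itself, have overlap at least $y$. In particular, it is spanned by its $m$ subspaces.

**Fact 4.** *A subspace of overlap at least $y$ contains a $y$-dense subspace. If $\psi$ is a nonzero homomorphism from a $y$-dense system $S$, then $S/\ker\psi$ is $y$-dense and the image of $\psi$ has overlap at least $y$.*

For the first claim, take a minimal nonzero subspace of overlap at least $y$. The second follows from the definition.

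## Main Result

Our answer has three parts.

**Theorem 5.** *For any number of matrices, a factorization minimizing a concave cost can be found in deterministic time polynomial in the input size and the largest value of the cost. If $\phi_0$ is strictly increasing and strictly concave, the optimal shared spaces form a chain under inclusion. In particular, $\Phi_{\rm pac}$ can be minimized in polynomial time, and its optimal shared spaces form a chain.*

**Theorem 6.** *For $m\le4$, one can decide whether given ranks are admissible, and find a factorization, in deterministic polynomial time. For each fixed $m\ge5$, admissibility is NP-complete, and minimizing $\Phi_{\rm pac}-c\sum_tk_t$ over admissible ranks is NP-hard.*

**Theorem 7.** *Fix $m$ and $0<y<x<1$. Given the matrices and $c\geq1$, consider the problem of distinguishing $\omega(c)\ge x$ from $\omega(c)<y$.*

1. *If $my(1-x)<1$, it can be solved in deterministic polynomial time.*
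2. *If $my(1-x)>1$, it is NP-hard under randomized reductions. This remains true if the second case is strengthened to $\omega(\Lambda c)<y$, for any fixed integer $\Lambda\ge1$.*

Theorems 5 and 6 show that, from five matrices on, finding the best ranks is easier than checking proposed ones. The chain property is also an identifiability statement, since an optimal shared space is determined by its dimension. Separability of the cost matters. Subtracting $c\sum_tk_t$ amounts to counting private factors modulo the shared one, and this refinement already makes the problem hard.

Theorem 7 measures how robust the intersection rule can be made. Since $y(1-x)<1/4$, the hard region is empty exactly when $m\le4$. For five matrices and $x=1/2$, the threshold is $y=2/5$.

For $\epsilon<1/2$ and $m>\epsilon^{-2}$, it is hard even to distinguish overlap $1-\epsilon$ from overlap below $\epsilon$. This is a proved linear-algebraic counterpart of the small-set expansion hypothesis (Raghavendra and Steurer 2010). An upper bound on $\omega$ is a strong subspace design condition (Guruswami and Xing 2013), so the theorem also shows that such designs are hard to recognize.

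## Justification of Theorems 5–7

We prove the theorems in order. The three proofs are independent of one another.

### Minimizing a concave cost

We use the following algorithm for noncommutative rank.

**Lemma 8.** (Ivanyos, Qiao, and Subrahmanyam 2018) *Given linear maps $f_1,\dots,f_s:Y\to Z$ over $\mathbb F$, a subspace $U\subseteq Y$ minimizing*

$$\dim(Y/U)+\dim\sum_i f_i(U) \tag{4}$$

*can be found in deterministic polynomial time.*

Let $F(C)=\phi_0(\dim C)+\sum_t\phi_t(k_t(C))$. Intersecting $C$ with $V_+$ preserves every $k_t(C)$, so it suffices to minimize $F$ over subspaces of $V_+$.

We first split each concave function into truncations, as is done for graph cuts in (Kohli, Ladický, and Torr 2009). Concave functions of dimensions also occur in operator scaling over $\mathbb C$ (Franks, Soma, and Goemans 2023).

If $\phi$ has increments $\delta_1\ge\delta_2\ge\dots\ge0$, then $\phi(k)=\sum_{l=1}^{\delta_1}\min\{k,s_l\}$, where $s_l$ is the number of increments that are at least $l$. Hence, with polynomially many terms,

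$$F(C)=\sum_{i\in\mathcal I}\min\{\dim C,s_i\}+\sum_{j\in\mathcal J}\min\{k_{t(j)}(C),s_j\}.$$

Let $E_i$ be a copy of $V_+$ and $E_j$ a copy of $V_{t(j)}$. Let $E$ be the direct sum of all these copies, and set

$$Y=E\oplus\bigoplus_{j}\mathbb F^{s_j},\qquad Z=E\oplus\bigoplus_i\mathbb F^{s_i}.$$

Take the following maps from summands of $Y$ to summands of $Z$, each extended by zero:

- the identity on each $E_i$ and on each $E_j$;
- the inclusion $E_j\to E_i$, for every pair $(j,i)$;
- a basis of all linear maps $\mathbb F^{s_j}\to E_j$, for every $j$;
- a basis of all linear maps $E_i\to\mathbb F^{s_i}$, for every $i$.

Let $U$ minimize (4). Replacing $U$ by the direct sum of its projections to the summands does not shrink it or change its images. We may therefore assume that $U$ is a direct sum of components $U_i\subseteq E_i$, $U_j\subseteq E_j$ and $U'_j\subseteq\mathbb F^{s_j}$. Put $C=\sum_jU_j\subseteq V_+$. The contributions to (4) are as follows.

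- Index $j$ contributes $\dim E_j+s_j$ if $U'_j=0$. Otherwise it contributes at least $\dim E_j+\dim(E_j/U_j)\ge\dim E_j+k_{t(j)}(C)$.
- Index $i$ contributes $\dim E_i+\dim C$ if $U_i=0$. Otherwise it contributes at least $\dim E_i+s_i$.

So the minimum of (4) is at least $\dim E+F(C)$.

Conversely, take any $C^*\subseteq V_+$. Put $U_j=C^*\cap V_{t(j)}$, and let each $U_i$ and $U'_j$ be zero or everything, whichever is cheaper. This gives a value at most $\dim E+F(C^*)$. Thus $C$ is optimal.

For the chain property, note that optimal spaces lie in $V_+$ when $\phi_0$ is strictly increasing. For $A,B\subseteq V_+$, we have

$$k_t(A\cap B)+k_t(A+B)\le k_t(A)+k_t(B),$$

and both $k_t(A)$ and $k_t(B)$ lie between $k_t(A+B)$ and $k_t(A\cap B)$. By concavity and monotonicity, the inequality persists after applying $\phi_t$ to each term. If $A$ and $B$ are incomparable, the corresponding inequality for $\phi_0(\dim\cdot)$ is strict. Then

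$$F(A\cap B)+F(A+B)<F(A)+F(B),$$

so $A$ and $B$ cannot both be optimal. This proves Theorem 5. □

### Deciding the ranks of four matrices

Adding zero matrices if necessary, assume $m=4$. An *instance* is a system $(V;V_1,\dots,V_4)$ together with nonnegative integers $c,e_1,\dots,e_4$. A *solution* is a subspace $C$ with $\dim C=c$ and $\dim(C\cap V_t)\ge e_t$ for all $t$. Initially $e_t=r_t-k_t$. In this subsection, $n$ and $r_t$ refer to the current system.

An instance is *trivial* if $c=0$, if $c>n$, or if some $e_t>\min\{c,r_t\}$. Trivial instances are decided immediately.

We use three moves. They come from the functors of (Gelfand and Ponomarev 1972), and the action of reflections on subrepresentations is studied in (Wolf 2009). Write $z^+=\max\{z,0\}$.

**Lemma 9.** *On a nontrivial instance, each of the following moves preserves solvability, and solutions can be transferred back by linear algebra.*

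1. *Restriction: replace $V$ by $V_+$ and $c$ by $\min\{c,r_+\}$.*
2. *Duality: pass to $(V^*;V_t^\perp)$, with $c'=n-c$ and $e'_t=(n-c-r_t+e_t)^+$.*
3. *Relations: pass to*
$$V'=\Big\{v\in\bigoplus_tV_t:\sum_tv_t=0\Big\},\qquad V'_t=\{v\in V':v_t=0\},$$
*with $c'=(\sum_te_t-c)^+$ and $e'_t=(c'-e_t)^+$.*

*Proof.* For restriction, intersect a solution with $V_+$ and enlarge it as needed. The converse also holds by enlarging. For duality, use $\dim(C^\perp\cap V_t^\perp)=n-c-r_t+\dim(C\cap V_t)$.

For relations, solvability means that there are $U_t\subseteq V_t$ of dimension $e_t$ with $\dim\sum_tU_t\le c$. This inequality is equivalent to $\dim(V'\cap\bigoplus_tU_t)\ge c'$. Such $U_t$ exist exactly when some $c'$-dimensional $C'\subseteq V'$ has $t$-th projection of dimension at most $e_t$ for every $t$. That condition says $\dim(C'\cap V'_t)\ge e'_t$. □

Call a system *balanced* if $V_+=V$ and $\sum_tr_t=2n$. Any other system can be made smaller. If $V_+\ne V$, we restrict. If $V_+=V$ and $\sum_tr_t<2n$, the relation move gives dimension $\sum_tr_t-n<n$. If $\sum_tr_t>2n$, duality leads to one of these two cases.

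On a balanced system the relation move preserves $n$. Apply it up to $2n$ times. If a trivial instance appears, we stop. If an unbalanced system appears, we reduce $n$ and start again. After $O(n^2)$ moves in total, we have either finished or obtained consecutive instances $I_0,\dots,I_{2n}$ that are all nontrivial and balanced.

Put $\Delta=\sum_te_t-2c$. A relation move with $c'>0$ satisfies

$$c'=c+\Delta,\qquad \Delta'\ge 2c'-\sum_te_t=\Delta. \tag{5}$$

Since $1\le c\le n$ throughout, $I_n$ has $\Delta=0$. A negative value would have forced $n$ decreases of $c$, and a positive value would force $n$ increases.

Moreover, no subspace of the system of $I_n$ has overlap above $1/2$. Such a subspace would define a solvable instance on that system with $\Delta>0$. By (5), after $n$ moves this instance would be solvable with $c>n$, in a space of dimension $n$.

Call a subspace *tight* if $\sigma(C)=\frac12\dim C$, and call $(\dim C;\dim(C\cap V_1),\dots,\dim(C\cap V_4))$ its *profile*. The solutions of $I_n$ are exactly the tight subspaces with profile $(c;e_1,\dots,e_4)$. It remains to list the tight profiles.

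We use two published facts. Modules over a fixed finite field, and hence systems, can be decomposed into indecomposable direct summands in deterministic polynomial time (Chistov, Ivanyos, and Karpinski 1997). In an indecomposable system of four subspaces with overlap $1/2$, the tight subspaces form a chain. This is because they are the regular submodules of an indecomposable regular module, and such a module is uniserial in the category of regular modules (Dlab and Ringel 1976).

Decompose the system of $I_n$. Every summand is tight. The tight profiles of a direct sum are exactly the sums of tight profiles of its two summands. Indeed, for tight $C$, let $C'$ be its intersection with the first summand and $C''$ its projection to the second. Then $\dim C=\dim C'+\dim C''$ and

$$\dim(C\cap V_t)\le\dim(C'\cap V_t)+\dim(C''\cap V_t).$$

As no overlap exceeds $1/2$, both pieces are tight and equality holds. The converse follows by taking direct sums. There are at most $(n+1)^5$ profiles, so dynamic programming combines the summands.

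To compute the chain in one summand, we repeatedly find a minimal nonzero tight subspace and pass to the quotient. The following observation will serve here and in the next subsection. Write $\Gamma(T)=\{(h,Th):h\in H\}$.

**Fact 10.** *Suppose $V=H\oplus H$, $V_1=\Gamma(0)$, $V_2=0\oplus H$ and $V_3=\Gamma(I)$, and the remaining $V_t$ are graphs of operators. Then $C$ meets every $V_t$ in dimension at least $\frac12\dim C$ exactly when $C=W\oplus W$ for a common invariant subspace $W$ of these operators.*

The first two conditions give $C=W_1\oplus W_2$, the third gives $W_1=W_2$, and the others give invariance.

If two of the $V_t$ intersect nontrivially, any line in their intersection is a minimal tight subspace. Otherwise all $r_t=n/2$, and the system has the form in Fact 10 with one operator $T$. Factor the characteristic polynomial of $T$ and choose an irreducible factor $f$. Any nonzero vector in $\ker f(T)$ generates a minimal invariant subspace, and so gives a minimal tight subspace. This completes the algorithm for $m\le4$. □

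### Encoding cliques in five matrices

Admissibility is in NP by Fact 2. For hardness, take a graph with $q$ edges and a target clique size $l$. We may assume that $\binom l2\le q$ and that the graph has at least $l$ vertices.

Let $H_0$ have $2(q+1)$ basis vectors for each vertex and two for each edge. Let $T_1,\dots,T_s$ be the off-diagonal matrix units that move a basis vector within its own vertex or edge, or from an edge to one of its endpoints. Their products include all diagonal matrix units. Their common invariant subspaces therefore correspond to subgraphs. One of dimension $2(q+1)l+2\binom l2$ exists exactly when there is an $l$-clique.

Put $N=s+2$ and $H=H_0^N$, and let $\mathbf E_{ij}$ denote the block matrix units. Define

$$A=\sum_{i<N}\mathbf E_{i,i+1},\qquad B=\mathbf E_{N1}+\sum_{i=1}^s\mathbf E_{i+1,i+1}\otimes T_i.$$

Both operators are nilpotent. We have $BA^{N-1}B=\mathbf E_{N1}$ and $A^{N-i}\mathbf E_{N1}A^{j-1}=\mathbf E_{ij}$. Hence their common invariant subspaces are the spaces $W_0^N$ with $W_0$ invariant under all $T_i$. It is thus NP-hard to decide whether $A$ and $B$ have a common invariant subspace of a given dimension $h_0\le a:=\dim H$.

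Use Fact 10 with $V_4=\Gamma(A)$ and $V_5=\Gamma(I+B)$. The ranks $(2h_0,a-h_0,\dots,a-h_0)$ are admissible exactly when such a subspace exists. For $m>5$, add matrices consisting of one zero column. This proves NP-completeness.

Now consider the cost $\Phi_{\rm pac}-c\sum_tk_t$, and put $e_t=a-k_t$ for $t\le5$. Consecutive spaces in the cycle $V_2,V_4,V_3,V_1,V_5$ intersect trivially. So admissible ranks satisfy $5c\ge2\sum_te_t$, with equality only if every $e_t=c/2$.

Pad the five matrices with zeros to size $n\times p$. Choose polynomially bounded $n$ and $p$ such that

$$n+p>42a^2,\qquad 2(n+p_+)=5(n+p)-2h_0.$$

This is possible because $3$ and $5$ are coprime. The cost becomes

$$5a(n+p)+\frac{n+p}{2}\Big(5c-2\sum_te_t\Big)-\Big(h_0c+c^2+\sum_tk_t^2+c\sum_tk_t\Big).$$

The last bracket lies in $[0,21a^2]$, and $C=0$ makes the middle term vanish. So every optimum has $c=2h$ and $e_t=h$, where $h$ is the dimension of a common invariant subspace. At such ranks the cost equals a known constant plus $(h-h_0)^2$. Minimizing it decides the clique problem, which completes the proof of Theorem 6. □

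### Detecting overlap below the threshold

Assume $my(1-x)<1$, and put $\lambda=1/(m(1-x))$. We first show that some $y$-dense system has overlap less than $\lambda$. The argument is a first-moment count of the kind used for dimension expanders (Reineke 2024; Jezernik and Reineke 2026).

Choose a rational $z$ with $y<z<\min\{1,\lambda\}$, and a large $b$ with $zb$ an integer. In $\mathbb F^b$, take the kernels of $m$ independent uniform $(1-z)b\times b$ matrices. With probability tending to one, all these kernels have dimension $zb$.

Call a subspace $K$ of dimension $0<j<b$ *bad* if

$$\sigma(K)\ge\lambda j\quad\text{and}\quad zb-\sigma(K)\le y(b-j).$$

A fixed $K$ meets one kernel in dimension $e$ with probability at most

$$\binom je_d\,d^{-e(1-z)b}\le4d^{-g(e)},\qquad g(e)=e\,(e-zb+b-j).$$

The function $g$ is convex. So the intersection dimensions $e_t$ of a bad subspace satisfy

$$\sum_tg(e_t)\ge m\,g(\sigma(K))\ge\frac{1-y}{1-x}\,j(b-j).$$

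The expected number of bad subspaces is therefore at most

$$4^{m+1}(b+1)^m\sum_{0<j<b}d^{-j(b-j)(x-y)/(1-x)},$$

which tends to zero. Fix $b$ and an outcome with kernels of dimension $zb$ and no bad subspace.

Let $K$ maximize $\sigma(K)-y\dim K$. Since $z>y$, we have $K\ne0$. Comparing $K$ with its subspaces shows that it is $y$-dense. Comparing it with $\mathbb F^b$ gives $zb-\sigma(K)\le y(b-\dim K)$. If $K$ is proper, its overlap is below $\lambda$ because it is not bad. Otherwise its overlap is $z<\lambda$.

Now let $C$ be any system of overlap at least $x$. A homomorphism $K\to C$ has $\dim K\dim C$ unknowns and is subject to $\sum_t\dim K_t\,(\dim C-\dim C_t)$ linear equations. Averaged over the $m$ cyclic relabelings of the subspaces of $K$, the number of equations is

$$m\,\sigma(K)\,(\dim C-\sigma(C))<\dim K\dim C.$$

So some relabeling of $K$ has a nonzero homomorphism to $C$.

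The algorithm accepts if some $y$-dense system of dimension at most $\min\{b,c\}$ has a nonzero homomorphism to the data. This requires solving a constant number of linear systems. Acceptance implies $\omega(c)\ge y$ by Fact 4. If $\omega(c)\ge x$, the algorithm accepts, by Fact 4 when $c\le b$ and by the preceding count otherwise. This proves part 1 of Theorem 7. □

### Hiding overlap above the threshold

Crawley-Boevey (1996) determined the asymptotic dimension of the homomorphisms from one fixed representation to a general one. We need a single target that works for all dense sources at once, with a polynomial rate. We obtain it by a coordinatewise comparison with random erasures, in the spirit of (Samorodnitsky 2016).

**Lemma 11.** *Fix $y\in(0,1)$ and a rational $u\in(0,1)$ with $myu>1$. Given $0<\eta<1$, one can sample in time polynomial in $1/\eta$ a system $L=(H;L_1,\dots,L_m)$ with $\dim(H/L_t)\le u\dim H$ for all $t$. With probability at least $0.9$, it satisfies*

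$$\hom(S,L)\le\eta\dim S\dim H\quad\text{for every $y$-dense system }S.$$

*Proof.* Choose $b$ so that $\ell=mub$ is an integer. Draw independent uniform linear functionals $f_1,\dots,f_\ell$ on $\mathbb F^b$. For each word $\pi\in\{1,\dots,m\}^\ell$, define a system $L^\pi$ on $\mathbb F^b$ by

$$L^\pi_t=\bigcap_{i:\,\pi_i=t}\ker f_i.$$

Let $L=\bigoplus_\pi L^\pi$, so that $\dim H=bm^\ell$. Each letter occurs $ub$ times on average, which gives the bound on $\dim(H/L_t)$.

Fix the functionals and a $y$-dense system $S$. A linear map $\psi:S_0\to\mathbb F^b$ is a homomorphism to $L^\pi$ exactly when

$$f_i\psi|_{S_{\pi_i}}=0\qquad(i=1,\dots,\ell). \tag{6}$$

Take $\pi$ uniformly at random, so that these conditions are independent. We replace them one at a time. The replacement for condition $i$ requires $f_i\psi=0$ with probability $y$, and requires nothing otherwise.

A replacement cannot decrease the expected dimension of the solution space. To see this, fix all the other conditions and let $\Psi$ be their solution space. Put $W=\{f_i\psi:\psi\in\Psi\}\subseteq S_0^*$. The original condition lowers $\dim\Psi$ by $\frac1m\sum_t\dim(W|_{S_t})$ on average. The replacement lowers it by $y\dim W$ on average. The first quantity equals $\sigma(S_0/W^\perp)$, which is at least $y\dim W$ by density.

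Let $I$ contain each index independently with probability $y$. After all replacements, we obtain

$$\mathbb E_\pi\hom(S,L^\pi)\le\nu\dim S,\qquad \nu:=\mathbb E_I\dim\bigcap_{i\in I}\ker f_i.$$

The number $\nu$ does not depend on $S$. Thus $\hom(S,L)\le(\nu/b)\dim S\dim H$ for all $y$-dense $S$ simultaneously.

Write $myu=1+2\tau$, so that $\mathbb E|I|=(1+2\tau)b$. By Hoeffding's inequality, $|I|<(1+\tau)b$ has probability at most $e^{-2\tau^2b/m}$. For any other $I$, the expected number of nonzero vectors in the common kernel is at most $d^{-\tau b}$. Averaging over the functionals gives

$$\mathbb E[\nu/b]\le e^{-2\tau^2b/m}+d^{-\tau b}.$$

Some $b=O(1+\log(1/\eta))$ makes this at most $\eta/10$, and then $bm^\ell$ is polynomial in $1/\eta$. Markov's inequality finishes the proof. □

We reduce from the minimum distance problem.

**Lemma 12.** (Dumer, Micciancio, and Sudan 2003; Cheng and Wan 2012) *Fix a finite field and $R>1$. Given a linear code $\mathcal K\subseteq\mathbb F^J$ and an integer $1\le\rho\le J$, it is NP-hard to distinguish minimum distance at most $\rho$ from minimum distance greater than $R\rho$.*

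Assume $my(1-x)>1$. Choose rationals $u$ and $\theta\in(0,1/2)$ with

$$\frac1{my}<u\le(1-x)(1-2\theta),$$

and set

$$\gamma=\frac{\theta}{4m},\qquad R=\Big\lceil\frac{2(m\Lambda^2+2)}{\gamma\theta}\Big\rceil,\qquad\eta=\frac{\gamma\theta}{2\Lambda\rho}.$$

Given $(\mathcal K,\rho)$, sample $L$ from Lemma 11 and put $a=\dim H$. Taking a direct sum of copies of $L$ preserves the conclusions of that lemma. We may therefore assume that $a\ge J$, that $a$ exceeds a sufficiently large constant, and that $\theta a/\rho$ is an integer.

Draw independent uniform linear maps

$$G_0:H\to\mathbb F^{\theta a},\qquad G_j:H\to\mathbb F^{\theta a/\rho}\quad(j=1,\dots,J).$$

Viewing $H\otimes\mathcal K$ inside $H^J$, define

$$V=\{h\in H\otimes\mathcal K:\ G_0h_j=0\text{ and }G_jh_j=0\text{ for all }j\},\qquad V_t=V\cap L_t^J.$$

The reduction outputs matrices with column spaces $V_t\subseteq H^J$, together with $c=a$. It runs in polynomial time.

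*A light codeword gives large overlap.* Suppose $w\in\mathcal K$ is nonzero and has weight at most $\rho$. Let

$$H'=\ker G_0\cap\bigcap_{j:\,w_j\ne0}\ker G_j.$$

Then $\dim H'\ge(1-2\theta)a$. The subspace $C=H'\otimes w$ lies in $V$, and for every $t$,

$$\dim(C\cap V_t)\ge\dim H'-ua\ge x\dim C.$$

Hence $\omega(a)\ge x$.

*Large distance gives small overlap.* Suppose the minimum distance exceeds $R\rho$, and condition on the conclusion of Lemma 11. There are at most $d^{mi^2}$ systems on $\mathbb F^i$.

We first exclude homomorphisms of small rank. Consider pairs consisting of a $y$-dense system on $\mathbb F^i$, with $i\le\gamma a$, and an injective homomorphism $\psi$ from it to $L$ with $G_0\psi=0$. Their expected number is at most

$$\sum_{1\le i\le\gamma a}d^{mi^2+\eta ai-\theta ai}\le\sum_{i\ge1}d^{-\theta ai/2}\le0.1.$$

Fix a map $G_0$ for which no such pair exists. By Fact 4, every nonzero homomorphism $\psi$ from a $y$-dense system to $L$ with $G_0\psi=0$ then has rank greater than $\gamma a$.

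Next fix a $y$-dense system $S$ of dimension at most $\Lambda a$. Say that $S$ *hits* $j$ if some nonzero homomorphism $\psi:S\to L$ satisfies $G_0\psi=0$ and $G_j\psi=0$. These events are independent for different $j$. Each has probability at most

$$d^{\eta\Lambda a^2}\,d^{-\gamma\theta a^2/\rho}=d^{-\gamma\theta a^2/(2\rho)}.$$

The probability that some such $S$ hits at least $R\rho$ indices is thus at most

$$\Lambda a\;d^{m\Lambda^2a^2}\;2^J\;d^{-R\gamma\theta a^2/2}\le d^{-a^2}. \tag{7}$$

Suppose $\omega(\Lambda a)\ge y$. By Fact 4, there is a $y$-dense subspace $C$ of dimension at most $\Lambda a$. It is spanned by the spaces $C\cap V_t$, so it lies in $V$.

Any nonzero vector of $C$ has more than $R\rho$ nonzero coordinates, because a suitable functional on $H$ sends it to a nonzero codeword. The corresponding coordinate projections $C\to L$ are nonzero homomorphisms, and the $j$-th is killed by $G_0$ and $G_j$. So $C$ hits more than $R\rho$ indices, which is the event bounded in (7).

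Consequently $\omega(\Lambda a)<y$ with probability at least $0.8-d^{-a^2}>2/3$. This completes the proof of Theorem 7. □

## An Example

We ran no simulation. The following instance can be checked by hand.

**Example 13.** *Let $n=100$ and $p_1=p_2=p_3=10$. For independent vectors $b_1,\dots,b_5$, let*

$$V_1=\langle b_1,b_3\rangle,\qquad V_2=\langle b_2,b_4\rangle,\qquad V_3=\langle b_1+b_2,b_5\rangle.$$

Formula (2) gives the ranks $(1,1,1,1)$. They are not admissible, since the spaces intersect pairwise in zero.

Up to scaling there is only one linear relation among the three spaces. Hence $\sum_t\dim(C\cap V_t)\le\dim C+1$, and equality requires $C\supseteq\langle b_1,b_2\rangle$. The best choices for each $c$ are as follows.

| $c$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| private ranks | 2,2,2 | 1,2,2 | 1,1,1 | 0,1,1 | 0,0,1 | 0,0,0 |
| $\Phi_{\rm pac}$ | 648 | 670 | **583** | 599 | 613 | 625 |

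The algorithm of Theorem 5 returns the plane $\langle b_1,b_2\rangle$, which lies in none of the column spaces. It improves on both independent factorization ($c=0$) and CMF ($c=5$).

## Conclusion

We studied the choice of ranks in pCMF beyond two matrices. Every separable concave cost can be minimized efficiently, while arbitrary ranks can be tested efficiently only up to four matrices, unless P = NP. Detection of a nearly common factor changes from easy to hard across the curve $my(1-x)=1$.

Our results concern exact, fully observed matrices over a finite field. We leave open the behaviour on the curve itself, a deterministic reduction for Theorem 7, and an analogue for noisy real data.
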